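# Control Limit Policies and the Critical Reward of Cognitive Cloud Data Centers with Interruption Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted admission control of batch tasks in a Markovian cloud data center where online tasks preempt them at a cost $r$ per interruption. Ni, Zhang and Li stated that a control limit policy is optimal for every convex increasing holding cost. We show that this statement fails for every $r>0$, and replace it by three explicit sufficient conditions, each valid for all batch arrival rates. The main one requires only that the admission reward be at least an explicit multiple of $r$. It covers all convex nondecreasing holding costs, whether or not the value function is concave. We then bound the critical reward above which this conclusion holds. When at most one online task can be in service, we find it exactly. In general, we find it up to a constant factor as the online arrival rate tends to zero, and up to a polynomial factor as the capacity grows with the other parameters fixed. A second condition, on the slope of the holding cost, has a best possible constant. The third applies to separable costs.

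## I. Introduction

Cloud providers often run online services and batch work on the same virtual machines (VMs) of a data center (DC). Online tasks have priority, so a batch task may be interrupted and returned to a buffer. The provider must decide which batch tasks to admit. Ideally this is done by a control limit policy, which admits a batch task exactly when the number already present is below a limit depending on the online occupancy.

Ni, Zhang and Li [1] introduced the following model of this problem:

1. an online task needs $b$ VMs and preempts batch tasks, which need one VM each;
2. each admitted batch task earns $R$, and each interruption costs $r$;
3. holding costs accrue at a state-dependent rate $f$.

Their Theorem 1 states that a control limit policy is optimal whenever $f$ is convex and increasing in the number of batch tasks.

Their proof follows the classical method of propagating concavity through value iteration; see Stidham [2], Helm and Waldmann [3] for random environments, and Koole [4]. That method applies when the *total* cost rate, including interruptions, is convex. The interruption cost, however, stops growing once all VMs are busy, which creates a concave kink. The argument in [1] treats only states with all VMs busy and so misses the kink.

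Threshold results with preemption costs are known for loss systems, where interrupted jobs leave [5]–[7]. Hajek [8] proved threshold optimality for a single station with a nonconvex value function. These results do not cover the buffered two-dimensional model.

The contributions of this paper, all for convex nondecreasing $f$, are as follows.

1. A control limit policy is optimal for every such $f$ and every batch arrival rate once $R\ge\overline R$, an explicit multiple of $r$ (Theorem 1). The reason is that the marginal cost of a batch task can decrease only where it is at most $\overline R$.
2. For every $r>0$ and every $R$ below an explicit $\underline R>0$, the conclusion fails for some linear $f$ at small batch arrival rates (Theorem 2). The two bounds coincide when one online task fills the DC, and they have the same order when online arrivals are rare.
3. A condition on the slope and curvature of $f$ suffices for every $R$. It strictly extends the classical convex case, and its slope constant is best possible (Theorems 1 and 3).
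4. Without an extra condition, any subset of the nonnegative integers can be the optimal admission set at a given online occupancy, even with one VM (Theorem 4).

The main proof uses two classical tools: a discrete form of Kato's inequality [9], and the crossing-parity argument from the Jordan curve theorem.

## II. Model Description and Analysis

We first describe the system and then give its optimality equation.

### A. The cognitive DC model

There are $C=bN$ VMs, where $b$ and $N$ are positive integers. The state $(i,n)$ records $i\in\{0,\dots,N\}$ online tasks and $n\ge0$ batch tasks. In [1], $N,i,n$ are written $N_1,n_1,n_2$. We call $i$ the *row* and $n$ the *level*.

1. Online tasks arrive at Poisson rate $\lambda_1$ and are lost when $i=N$. Each completes at exponential rate $\nu=b\mu_1$. Thus $i$ has generator
$$(Qx)_i=\lambda_1 1\{i<N\}(x_{i+1}-x_i)+i\nu(x_{i-1}-x_i).$$
2. Batch tasks arrive at Poisson rate $\lambda_2$. Each is either rejected or admitted with immediate reward $R$.
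3. Batch tasks can use $c_i=C-bi$ VMs and complete at total rate $s_i(n)=\mu_2\min(n,c_i)$. We set $s_i(-1)=0$.
4. For $i<N$, an online arrival returns $C_v(i,n)=(\min(n,c_i)-c_{i+1})^+$ batch tasks to the buffer, at cost $r$ each. Also $C_v(N,n)=0$.
5. The holding cost rate $f(i,n)$ is **convex and nondecreasing in $n$** for each $i$. This is assumed throughout.

The rates, the reward $R$ and the discount rate $\alpha$ are positive, and $r\ge0$. As in the action sets and optimality equation of [1], rejection is allowed in every state. Table I lists derived quantities.

**Table I. Notation**

| Symbol | Definition |
|---|---|
| $\kappa,\ \theta,\ \beta$ | $\lambda_1r,\quad \kappa/\mu_2,\quad \alpha+\mu_2$ |
| $q_i,\ q$ | $-Q_{ii},\quad \max_{i<N}q_i=\lambda_1+(C-b)\mu_1$ |
| $\rho$ | $\lambda_1/\nu$ |
| $\pi_i$, $0\le i\le N$ | $(\rho^i/i!)\big/\sum_{k<N}\rho^k/k!$ |
| $\mathcal K$ (the kinks) | $\{(k,c_k):0\le k<N\}$ |

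The generator $Q$ is reversible with respect to $\pi$. Note the normalization $\sum_{k<N}\pi_k=1$.

### B. Markov decision process

Let $X(i,n)$ be the maximal expected discounted reward. A policy is *optimal* if it attains $X$ from every state. Uniformize at rate $\Lambda=\lambda_1+\lambda_2+C\mu_1+C\mu_2$, which gives discount factor $\gamma=\Lambda/(\alpha+\Lambda)$.

We use three standard facts about discounted problems with countable states, finite action sets and rewards bounded above [10, Sec. 4.1]:

- the value solves the optimality equation;
- value iteration from zero converges to it pointwise;
- a stationary policy is optimal exactly when it attains the maximum in that equation.

Here $X$ is finite, since rejecting all batch tasks keeps the state in a finite set. The optimality equation is
$$
(\alpha-Q)X(i,n)=-f(i,n)-\kappa C_v(i,n)+s_i(n)D(i,n)+\lambda_2\big(R-D(i,n+1)\big)^+, \tag{1}
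$$
where $D(i,n)=X(i,n-1)-X(i,n)$ is the marginal cost of the $n$th batch task, and $D(i,0)=0$.

## III. Optimal State-related Control Limit Policy

A *control limit policy* admits in state $(i,n)$ exactly when $n<L_i$, for some $L_i\in\{0,1,\dots,\infty\}$. Write $\Delta Z(i,n)=Z(i,n+1)-Z(i,n)$ and $G=\Delta D$.

The policy that admits exactly when $D(i,n+1)\le R$ is optimal. It is a control limit policy provided that
$$
D(i,n)>R\quad\Longrightarrow\quad G(i,n)\ge0. \tag{2}
$$
Conversely, no control limit policy is optimal if
$$
D(i,n)>R>D(i,n')\quad\text{for some } i \text{ and } 1\le n<n'. \tag{3}
$$

### A. Differences of the total discounted reward

For $n\ge1$ put
$$h(i,n)=f(i,n)-f(i,n-1),\qquad p(i,n)=\kappa\,1\{i<N,\ c_{i+1}<n\le c_i\}.$$
Set both to zero at level $0$, and let $g=h+p$ and $u=\min(D,R)$. Differencing (1) gives
$$
\mathcal LD=g+\lambda_2\Delta u\qquad(n\ge1), \tag{4}
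$$
where
$$\mathcal LZ(i,n)=(\alpha-Q)Z(i,n)+s_i(n)Z(i,n)-s_i(n-1)Z(i,n-1).$$

**Lemma 1:**

1. If $\ell(n)$ is bounded and nondecreasing, and $\mathcal L\ell\le h$ for $n\ge1$, then $D\ge\ell$ for $n\ge1$. In particular, $D\ge0$.
2. The equation $\mathcal LD^0=g$ has a unique solution on $n\ge1$, and $|D-D^0|\le\lambda_2R/\alpha$.

*Proof:* Value iteration acts on marginal costs by
$$\Phi Z=Z+\frac{g+\lambda_2\Delta\min(Z,R)-\mathcal LZ}{\alpha+\Lambda}.$$
This map preserves order, by the choice of $\Lambda$. For a constant $t\ge0$ we have $\Delta\min(\ell-t,R)\ge0$ and $\mathcal L(\ell-t)\le g-\alpha t$. Hence $\Phi(\ell-t)\ge\ell-\gamma t$. Iterating from $0\ge\ell-\sup|\ell|$ proves part 1.

Since $s_i(0)=0$, the operator $\mathcal L$ can be inverted level by level, and its inverse preserves order. Part 2 follows from (4), $\mathcal L1\ge\alpha$ and $|\Delta u|\le R$. ∎

For $n\ge1$ define $a(i,n)\in[0,\lambda_2]$ by $aG=\lambda_2\Delta u$, taking $a=\lambda_2$ where $G=0$. Put $a(i,0)=0$. Then $\mathcal LD=g+aG$ at every level, and $|aG|\le\lambda_2R$. Differencing again gives
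$$
\mathcal AG=\Delta g+\mu_2D\,1_{\mathcal K}\qquad(n\ge0), \tag{5}
$$
where
$$
\begin{aligned}
\mathcal AZ(i,n)={}&\big(\alpha-Q+s_i(n+1)+a(i,n)\big)Z(i,n)\\
&-s_i(n-1)Z(i,n-1)-a(i,n+1)Z(i,n+1).
\end{aligned}
$$
The last term of (5) arises because, for $n\ge1$,
$$s_i(n+1)-2s_i(n)+s_i(n-1)=-\mu_21\{n=c_i\}.$$

Since $D(i,c_i)=\sum_{m<c_i}G(i,m)$, we can also write (5) as
$$
\mathcal BG=\Delta g,\qquad \mathcal BZ(i,n):=\mathcal AZ(i,n)-\mu_21_{\mathcal K}(i,n)\sum_{m<c_i}Z(i,m).
$$
Both $\mathcal A$ and $\mathcal B$ have nonpositive off-diagonal entries. For summable $Z\ge0$, telescoping and $\pi Q=0$ give
$$
\sum_{i,n}\pi_i\mathcal AZ\ \ge\ \sum_{i,n}\pi_i\mathcal BZ=\alpha\sum_{i,n}\pi_iZ. \tag{6}
$$

For $k<N$, the function $p(k,\cdot)$ is nondecreasing on $[0,c_k]$, where it goes from $0$ to $\kappa$, and it vanishes afterwards. Therefore $H:=\Delta g+\kappa1_{\mathcal K}$ satisfies
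$$
H\ge\Delta h\ge0,\qquad \sum_{m<c_k}H(k,m)\ge\kappa\quad(k<N). \tag{7}
$$

The next lemma limits the total effect of the kinks.

**Lemma 2:** Let $P=\max(G,0)$ and $Y=\max(-G,0)$. Then $Y$ is summable, and there is a function $\varepsilon\ge0$ such that
$$
\mathcal BP=H-\varepsilon,\qquad \sum_{i,n}\pi_i\,\varepsilon(i,n)\le\kappa. \tag{8}
$$

*Proof:* The signs of the off-diagonal entries give $\mathcal BY\le0$ where $G\ge0$, and $\mathcal BY\le-\mathcal BG\le\kappa1_{\mathcal K}$ where $G<0$. Thus $\varepsilon:=\kappa1_{\mathcal K}-\mathcal BY\ge0$.

Summing with weights $\pi_i$ up to any level $L\ge C$ yields
$$\alpha\sum_{i,\,n\le L}\pi_iY\le\kappa+\sum_i\pi_i\,(aY)(i,L+1)\le\kappa+\lambda_2R\sum_i\pi_i .$$
So $Y$ is summable. Now (8) follows from (6) and $P=G+Y$. ∎

Two states are *neighbors* if they differ by one in a single coordinate. A path of neighbors is *admissible* if it has no step $(N,m)\to(N,m-1)$.

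**Lemma 3:** Suppose $Z$ has summable negative part and $Z(x)<0$. Then an admissible path within $\{Z<0\}$ leads from $x$ to a state where $\mathcal AZ<0$. For $Z=G$, that state is a kink.

*Proof:* Let $\Omega$ be the set of states reached from $x$ by such paths, and suppose $\mathcal AZ\ge0$ on $\Omega$. Put $Y_0=-Z1_\Omega$.

If $y\in\Omega$, $y'\notin\Omega$ and $\mathcal A(y,y')\ne0$, then $Z(y')\ge0$. Hence $\mathcal AY_0\le-\mathcal AZ\le0$ on $\Omega$. Off $\Omega$, $\mathcal AY_0\le0$ because $Y_0$ vanishes there. By (6), $Y_0=0$, a contradiction.

The last claim follows from (5) and (7). ∎

### B. Optimal result

Define $w_0=0$ and
$$
\lambda_1\pi_l(w_{l+1}-w_l)=1+\beta\sum_{i\le l}\pi_iw_i\qquad(0\le l<N). \tag{9}
$$
Then $w_N\ge1/(\lambda_1\pi_k)$ for every $k<N$. Set
$$
\overline R=\begin{cases}\theta(\alpha+\lambda_1)/\lambda_1,&N=1,\\ \theta(\beta+q)\,w_N,&N\ge2.\end{cases} \tag{10}
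$$
This number is proportional to $r$ and does not depend on $f$, $R$ or $\lambda_2$.

**Lemma 4:** Let $\eta_i\ge0$ and $0\le j\le N$.

1. If $\tau_0=0$ and $((\beta-Q)\tau)_i\ge-\eta_i$ for $i<j$, then $\tau_j\le w_N\sum_{i<j}\pi_i\eta_i$.
2. If $\tau_N=0$ and the same inequality holds for $i>j$, then $\tau_j\le w_N\sum_{i>j}\pi_i\eta_i$.

*Proof:* See the Appendix. ∎

The following lemma takes the place of concavity of $X$.

**Lemma 5:** If $G(j,n)<0$, then $D(j,n)\le\overline R$.

*Proof:* We enclose the states below $(j,n)$ by a path and sum (8) over the enclosed region.

**Step 1: The path.** By Lemma 3, an admissible path in $\{G<0\}$ joins $(j,n)$ to a kink $(k,c_k)$. Continue it down row $k$ to $(k,0)$, and call the resulting walk $\Gamma$. On $\Gamma$, the function $P$ vanishes except possibly at the states $(k,m)$ with $m<c_k$. Put
$$U=\sum_{m<c_k}P(k,m),\qquad \varepsilon_i=\sum_m\varepsilon(i,m).$$
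Since $P(k,c_k)=0$, we have $\mathcal BP(k,c_k)\le-\mu_2U$. By (8), $\mu_2U\le\varepsilon(k,c_k)$, and hence
$$
\pi_kU\le\theta. \tag{11}
$$

**Step 2: The enclosed region.** For $0\le l<N$, let $\chi_l(m)\in\{0,1\}$ be the parity of the number of steps of $\Gamma$ between rows $l$ and $l+1$ at levels greater than $m$. Put $\chi_{-1}=\chi_N=0$.

If $(i,m)\notin\Gamma$, the walk can enter or leave $\{i\}\times(m,\infty)$ only by changing rows. It ends outside this set. It starts inside exactly when $i=j$ and $m<n$. Thus
$$
\chi_{i-1}(m)+\chi_i(m)\equiv1\{i=j,\ m<n\}\pmod2 \qquad\text{for }(i,m)\notin\Gamma. \tag{12}
$$

Define the finite sets
$$
\begin{aligned}
W^-&=\{(i,m)\notin\Gamma:\ i\le j,\ \chi_{i-1}(m)=1\},\\
W^+&=\{(i,m)\notin\Gamma:\ i\ge j,\ \chi_i(m)=1\}.
\end{aligned}
$$
Every neighbor of a point of $W^-$ that lies in a row $\le j$ belongs to $W^-\cup\Gamma$. For neighbors in different rows, this follows from (12). For two neighbors in row $i$ that are both off $\Gamma$, the same steps are counted by $\chi_{i-1}$. The corresponding statement holds for $W^+$ in rows $\ge j$.

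Let $\tau_i^\pm$ be the sum of $P$ over row $i$ of $W^\pm$. Then $\tau_0^-=\tau_N^+=0$. By (12), each $(j,m)$ with $m<n$ lies in $W^-\cup W^+\cup\Gamma$. Consequently
$$
D(j,n)=\sum_{m<n}G(j,m)\le\tau_j^-+\tau_j^++1\{j=k\}U. \tag{13}
$$

**Step 3: Summation along a row.** Fix $i<j$, and let $V$ be row $i$ of $W^-\cup\Gamma$. In $\sum_V\mathcal BP$, the terms $P(x)$ contribute as follows.

- If $x=(i,m)\in W^-$, its neighbors in row $i$ lie in $V$. Its coefficient is at most $\alpha+q_i+s_i(m+1)-s_i(m)\le\beta+q_i$.
- If $i=k$ and $x=(k,m)$ with $m<c_k$, its neighbors in the row and the kink lie in $V$. Its coefficient is $\alpha+q_k$.
- Every other $x\in V$ has $P(x)=0$.
- If $x=(i',m)\in W^-$ with $i'=i\pm1$, then $(i,m)\in V$. Its coefficient is $-Q_{ii'}$.
- All remaining coefficients are nonpositive.

With (7) and (8), this gives
$$
((\beta-Q)\tau^-)_i+1\{i=k\}(\alpha+q_k)U\ \ge\ \kappa1\{i=k\}-\varepsilon_i. \tag{14}
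$$
The same argument gives (14) for $\tau^+$ and $i>j$.

**Step 4: Conclusion.** Apply Lemma 4 with $\eta_i=\varepsilon_i+1\{i=k\}(\alpha+q_k)U$. Note also that $U\le w_N\lambda_1\pi_kU\le w_N\pi_k\eta_k$. By (13), (8) and (11),
$$D(j,n)\le w_N\sum_i\pi_i\eta_i\le w_N\big(\kappa+(\alpha+q)\theta\big)=\theta(\beta+q)w_N.$$
This proves the lemma for $N\ge2$.

For $N=1$ we have $k=0$ and $\pi_0=1$. If $j=0$, admissibility forces $\Gamma$ to contain $(0,m)$ for all $m\le n$, so $D(0,n)\le U\le\theta\le\overline R$. If $j=1$, then (14) and $\varepsilon_0\le\kappa$ give $\lambda_1\tau_1^-\le(\alpha+\lambda_1)U$. Now (11) and (13) give $D(1,n)\le\overline R$. ∎

To state the main result, let
$$h_0=\min_i h(i,1),\qquad \delta=\min_{k<N}\Delta h(k,c_k).$$
These are the least slope of $f$ and its least curvature at a kink.

**Theorem 1:** Let $f$ be convex and nondecreasing in $n$. For every $\lambda_2$, a control limit policy is optimal under any one of the following conditions.

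- **(A)** $R\ge\overline R$.
- **(B)** $\displaystyle \delta+\frac{\mu_2(\beta+q)}{\beta(\alpha+q)}\,h_0\ge\kappa$. In this case $X$ is also concave in $n$.
- **(C)** $f(i,n)=f_1(i)+f_2(n)$ and $R\ge(1+C\mu_2/\alpha)\,\theta$.

*Proof:* In each case we verify (2).

**Case A.** This is Lemma 5.

**Case B.** Lemma 1 gives $D\ge h_0/\beta$ for $n\ge1$. Suppose $G$ is negative somewhere. By Lemma 3, some kink $(k,c_k)$ has both $G<0$ and $\mathcal AG<0$. For $n>c_k$, equation (4) implies
$$
(\alpha+q_k)D(k,n)\ge h_0+q_kh_0/\beta-\mu_2c_kG(k,n-1)+a(k,n)G(k,n).
$$

If there is a first $n>c_k$ with $G(k,n)\ge0$, use this inequality at that $n$. Otherwise $D(k,\cdot)$ decreases beyond $c_k$ to a finite limit, so $G(k,n)\to0$, and we let $n\to\infty$. Either way,
$$D(k,c_k)\ge\frac{h_0(\beta+q_k)}{\beta(\alpha+q_k)}\ge\frac{h_0(\beta+q)}{\beta(\alpha+q)}.$$
By (5) and (B), $\mathcal AG(k,c_k)\ge\delta-\kappa+\mu_2D(k,c_k)\ge0$. This is a contradiction, so $G\ge0$.

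**Case C.** Here $h(i,n)=h(n)$. Put $\sigma=\alpha+C\mu_2$, so that $\alpha R\ge\sigma\theta$ and $R\ge\theta$. We first show that
$$
h(n)\le\alpha R\quad\Longrightarrow\quad D(i,m)\le R\ \text{ for all } i \text{ and all } m\le n. \tag{15}
$$
Otherwise, take a state $(i,m)$ maximizing $D$ over these levels. There $\Delta u\le0$ and
$$\mathcal LD\ge(\alpha+\mu_21\{m\le c_i\})D>\alpha R+\kappa1\{m\le c_i\}\ge g,$$
contrary to (4).

Let $\ell(n)=\min(h(n)/\sigma,\theta)$. Since $\mathcal L\ell\le\sigma\ell\le h$, Lemma 1 gives $D\ge\ell$. The function $Z(n)=\theta-\ell(n+1)$ is nonnegative and nonincreasing.

If $n\ge1$ and $Z(n)>0$, then $h(n+1)<\alpha R$, so $a(i,n)=\lambda_2$ by (15). Hence the terms of $\mathcal AZ$ containing $a$ have nonnegative sum at every $n\ge1$, and
$$\mathcal AZ(i,n)\ge\mu_21_{\mathcal K}Z(n)-s_i(n-1)\Delta\ell(n).$$
At a kink, $\mu_2(Z+D)-\kappa\ge-\mu_2\Delta\ell$ and $s_i(n-1)\le(C-1)\mu_2$. Using (5) and (7), we obtain
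$$\mathcal A(G+Z)\ge\Delta h-C\mu_2\Delta\ell\ge0\qquad(n\ge1).$$

At level $0$, $G+Z\ge0$. Lemma 3 therefore gives $G\ge-Z$ everywhere. Finally, if $D(i,n)>R$, then $h(n)>\sigma\theta$ by (15). So $Z(n)=0$ and $G(i,n)\ge0$. ∎

**Remark 1:** The total cost rate $f+\kappa C_v$ is convex exactly when $\delta\ge\kappa$. This is the case covered by the classical method [2]–[4], and (B) contains it. When $r>0$, no linear holding cost falls in that case.

**Remark 2:** The proofs use only the shape of $p$ described before (7). Theorem 1 therefore also holds for the possibly nonconvex cost $f+\zeta\min(n,c_i)$, where $\zeta\ge0$ is an energy cost per running batch task. One sets $\kappa=\lambda_1r+\zeta$ and $\theta=\kappa/\mu_2$.

## IV. Bound Analysis for the Optimal Result

We now ask how far conditions (A) and (B) can be weakened. Fix $r>0$ and $N,b,\alpha,\lambda_1,\mu_1,\mu_2$. The *critical reward* $R^*$ is the infimum of those $R_0>0$ for which a control limit policy is optimal for all $R\ge R_0$, all $\lambda_2$ and all convex nondecreasing $f$.

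Let $\phi_i=\mathbb E_i[e^{-\alpha T}]$, where $T$ is the time the online process takes to reach $N$. Then $\phi$ is increasing, $\phi_N=1$, and $((\alpha-Q)\phi)_i=0$ for $i<N$. Define
$$
\underline R=\frac{\theta}{N\sum_{i<N}\pi_i\phi_i}=\frac{\alpha r}{N\mu_2\pi_{N-1}(1-\phi_{N-1})}. \tag{16}
$$
The two expressions agree by summing the equations for $\phi$ against $\pi$.

**Theorem 2:** Let $r>0$. For each $0<R<\underline R$, there is a cost $f(i,n)=d_in$ with all $d_i>0$ such that no control limit policy is optimal when $\lambda_2$ is sufficiently small. Hence $\underline R\le R^*\le\overline R$. Moreover:

1. If $N=1$, a control limit policy is optimal for all convex nondecreasing $f$ and all $\lambda_2$ **if and only if** $\mu_2R\ge(\alpha+\lambda_1)r$.
2. As $\lambda_1\to0$ with the other parameters fixed, $R^*/r=\Theta(\lambda_1^{1-N})$.
3. As $N\to\infty$ with $b$, $\alpha$ and the rates fixed, $R^*/r$ is within a factor polynomial in $N$ of $N!\,\rho^{-N}$.

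*Proof:* **Step 1: Behavior at high levels.** Start with $d=(\alpha-Q)R\phi\ge0$. Let $S_n=\operatorname{diag}(s_i(n))$ and $E_n=D^0(\cdot,n)-R\phi$. Then
$$
(\alpha-Q+S_n)E_n=S_{n-1}E_{n-1}+\xi_n,\qquad \xi_n(i)=p(i,n)-\mu_2R\phi_i1\{n\le c_i\}. \tag{17}
$$
Put $M_n=(\alpha-Q+S_n)^{-1}S_n$. For $n>C$ we have $E_n=M_CE_{n-1}$.

The last column of $M_C$ is zero, its other entries are positive, and its row sums are less than one. By the Perron–Frobenius theorem, it has a simple dominant eigenvalue $z\in(0,1)$ with a positive eigenvector $\psi$. Write $\langle x,y\rangle=\sum_i\pi_ix_iy_i$. By reversibility, the left eigenvector is the functional $\langle S_C\psi,\cdot\rangle$. Thus, for every vector $x$,
$$
z^{-m}M_C^mx\longrightarrow\frac{\langle S_C\psi,x\rangle}{\langle S_C\psi,\psi\rangle}\,\psi. \tag{18}
$$

Set $\psi_{C+1}=\psi$ and $\psi_n=M_n\psi_{n+1}$ for $n=C,\dots,1$. These vectors are positive. Pairing (17) with $\psi_n$ and summing over $n$ gives
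$$
\langle S_C\psi,E_C\rangle=\sum_{n=1}^C\langle\psi_n,\xi_n\rangle. \tag{19}
$$

**Step 2: Monotonicity of $\psi_n(i)$.** Each $M_n$ preserves nonnegative nonincreasing vectors. Indeed, let $y$ be such a vector, and suppose that $x=M_ny$ has a maximal strictly increasing run from $l$ to $l'>l$. Then $(Qx)_l>0>(Qx)_{l'}$, and so
$$x_l>\frac{s_l(n)y_l}{\alpha+s_l(n)}\ge\frac{s_{l'}(n)y_{l'}}{\alpha+s_{l'}(n)}>x_{l'},$$
a contradiction. Taking $x=\mathbf 1$ in (18) now shows that $\psi$ is nonincreasing in $i$. Hence so is every $\psi_n$.

Next, $(\alpha-Q)\psi=(z^{-1}-1)S_C\psi\ge0$. We also have
$$
(\alpha-Q+S_n)(\psi_{n+1}-\psi_n)=(\alpha-Q)\psi_{n+1},\qquad(\alpha-Q)\psi_n=S_n(\psi_{n+1}-\psi_n).
$$
Downward induction gives $\psi_n\le\psi_{n+1}$.

**Step 3: The sign of (19).** Let $\Psi_i=\sum_{n=1}^{c_i}\psi_n(i)$, which is nonincreasing in $i$. For $i<N$, its last $b$ terms make up at least a fraction $b/c_i\ge1/N$ of the sum. Therefore
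$$
\begin{aligned}
\langle S_C\psi,E_C\rangle&\ge\mu_2\sum_{i<N}\pi_i\Psi_i\Big(\frac\theta N-R\phi_i\Big)\\
&\ge\mu_2\Big(\sum_{i<N}\pi_i\Psi_i\Big)\Big(\frac\theta N-R\sum_{i<N}\pi_i\phi_i\Big)>0.
\end{aligned}
$$
The second inequality is Chebyshev's sum inequality for two nonincreasing sequences. By (18), $D^0(N,n)>R$ for some $n$.

**Step 4: Perturbation.** Replace $d_i$ by $(1-t)d_i+t\alpha R/2>0$. For small $t>0$, the inequality $D^0(N,n)>R$ persists. Recursion (17), with $(1-t)R\phi+tR/2$ in place of $R\phi$, shows that
$$D^0(N,n')\to R(1-t/2)<R\qquad(n'\to\infty).$$
By Lemma 1, (3) holds for all small $\lambda_2$. Together with Theorem 1, this gives $\underline R\le R^*\le\overline R$.

**Step 5: Comparison of the bounds.** If $N=1$, then $\phi_0=\lambda_1/(\alpha+\lambda_1)$, and $\underline R=\overline R=(\alpha+\lambda_1)r/\mu_2$. This proves part 1.

In general, let $F_l$ denote either side of (9). Then $F_0=1$ and $F_l$ is increasing. For $1\le l<N$,
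$$\sum_{i<l}\frac{\pi_l}{\pi_i}\le\sum_{m\ge1}\frac{\rho^m}{l\,(m-1)!}=\frac{\rho e^\rho}{l}.$$
It follows that $\pi_lw_l\le F_{l-1}e^\rho/(l\nu)$. Hence
$$F_l\le F_{l-1}\Big(1+\frac{\beta e^\rho}{l\nu}\Big),\qquad \lambda_1\pi_{N-1}w_N\le(1+\rho e^\rho)F_{N-1}.$$
With (10) and (16), we obtain
$$
\frac{\alpha}{N\mu_2}\le\frac{\pi_{N-1}R^*}{r}\le\frac{\beta+q}{\mu_2}(1+\rho e^\rho)\prod_{l=1}^{N-1}\Big(1+\frac{\beta e^\rho}{l\nu}\Big).
$$
The right side stays bounded as $\lambda_1\to0$ and grows polynomially in $N$. Parts 2 and 3 follow from the formula for $\pi_{N-1}$. ∎

**Remark 3:** No fixed ratio $R/r$ suffices for all systems. The factorial growth in part 3 requires slopes that depend on $i$, since the bound in (C) grows only linearly in $N$.

The next result shows that the coefficient of $h_0$ in (B) cannot be increased, for any values of the parameters on which it depends.

**Theorem 3:** Fix $\alpha,\mu_2,q,\kappa>0$, and let
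$$0<h_0<\frac{\theta\beta(\alpha+q)}{\beta+q}.$$
There is a system with these values, $N=2$ and $f(i,n)=h_0n$ in which no control limit policy is optimal.

*Proof:* Take $b\ge2$, $\lambda_1=\lambda_2=t$, $r=\kappa/t$ and $\nu=q-t$. With $\kappa$ fixed, each $D^0(i,n)$ extends continuously to $t=0$. At $t=0$, the equation $\mathcal LD^0=g$ gives, for $1\le n\le b$,
$$D^0(0,n)=\frac{h_0}\beta,\qquad D^0(1,n)=x:=\frac{h_0}\beta+\frac{\kappa}{\beta+q}.$$
It also gives $\Delta D^0(0,b)=\kappa/(\alpha+(b+1)\mu_2)$ and
$$(\alpha+q+b\mu_2)\,\Delta D^0(1,b)=\frac{q\kappa}{\alpha+(b+1)\mu_2}+\mu_2(x-\theta).$$
The hypothesis is equivalent to $x<\theta$, so the right side is negative for large $b$. Fix such a $b$, and choose $R$ strictly between $D^0(1,b+1)$ and $D^0(1,b)$. By continuity and Lemma 1, (3) holds for small $t>0$. ∎

## V. Numerical Analysis

### A. An exactly solvable example

When the control limit structure fails, the admission set can be arbitrary.

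**Theorem 4:** Let $C=b=1$, $\alpha=\lambda_1=\lambda_2=\mu_1=\mu_2=1$, $r=9$ and $R=6$. For every $A\subseteq\{0,1,2,\dots\}$, there is a cost $f$, strictly increasing and strictly convex in $n$, whose unique optimal stationary policy always admits in row $0$ and admits at $(1,n)$ exactly when $n\in A$.

*Proof:* Let $x_n=1\{n-1\in A\}$ and $f(i,0)=0$. For $n\ge1$, set
$$h(0,n)=2-(7-2x_n)5^{-n},\qquad h(1,n)=8-(3+5x_n-x_{n+1}/5)5^{-n}.$$
The expressions in parentheses lie in $[2.8,8]$, so both slopes are positive and strictly increasing. Direct substitution shows that (4) is solved by
$$\tilde D(0,n)=4+5^{1-n},\qquad \tilde D(1,n)=6+(1-2x_n)5^{-n}.$$

Define $\tilde X(\cdot,0)$ by (1) at level $0$, with $\tilde D$ in place of $D$, and extend it using the differences $\tilde D$. Then $\tilde X$ solves (1) and has linear growth.

Each uniformized step changes the level by at most one. The $m$th value iterate at $(i,n)$ therefore differs from $\tilde X(i,n)$ by $O(\gamma^m(n+m))$. Hence $X=\tilde X$. Comparing $\tilde D$ with $R=6$ proves the claim. ∎

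This policy admits whenever the VM is free. The example therefore remains valid if admission to a free VM is compulsory, as in the verbal description in [1].

### B. The parameter setting of [1]

The experiments in [1] use $C=10$, $b=5$, $\lambda_1=1$, $\mu_1=6$, $\mu_2=8$, $\alpha=0.1$, $r=0.5$ and $f=i^2+n^2$. Here $\delta=2>\kappa$, so they lie in the classical convex case. This explains why they show control limits.

For these rates, the coefficient of $h_0$ in (B) is about $1.2417$. Condition (B) thus extends the guarantee for this $f$ from $r\le2$ to $r\le3.24$. At $r=0.5$, it covers every convex cost whose slopes are at least $0.403$, including linear costs.

For arbitrary convex nondecreasing costs, Theorem 2 gives $0.26\le R^*/r\le198$. The two bounds can therefore be far apart at fixed parameters with $N\ge2$.

## VI. Conclusion and Discussion

With costly interruptions, a convex increasing holding cost does not by itself make a control limit policy optimal. It does so once the reward reaches an explicit multiple of the interruption cost, whatever the batch arrival rate. We determined the best such multiple for $N=1$. For general $N$ we determined its order under rare online arrivals, and its growth in $N$ up to a polynomial factor. We also gave a slope condition with a best possible constant, and a reward condition for separable costs.

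The conditions of Theorem 1 are not claimed to be necessary for an individual cost function. The exact value of $R^*$ for $N\ge2$ and the best constant for separable costs remain open.

## Appendix: Verification of Lemma 4

Let $J=\sum_{i<j}\pi_i\eta_i$. For $l<j$, reversibility and the hypothesis give
$$\lambda_1\pi_l(\tau_{l+1}-\tau_l)=\sum_{i\le l}\pi_i(Q\tau)_i\le J+\beta\sum_{i\le l}\pi_i\tau_i.$$
Induction using (9) yields $\tau_l\le Jw_l$ for $l\le j$. Since $w$ is increasing, part 1 follows.

For part 2, define $\tilde w_N=0$ and
$$\lambda_1\pi_l(\tilde w_l-\tilde w_{l+1})=1+\beta\sum_{i>l}\pi_i\tilde w_i\qquad(0\le l<N).$$
The same induction, run downward, gives $\tau_j\le\tilde w_0\sum_{i>j}\pi_i\eta_i$.

Both $w$ and $\tilde w$ solve $(Qx)_i=\beta x_i$ for $0<i<N$. By reversibility,
$$\lambda_1\pi_l(w_{l+1}\tilde w_l-w_l\tilde w_{l+1})$$
is therefore independent of $l$. It equals $\tilde w_0$ at $l=0$ and $w_N$ at $l=N-1$. Thus $\tilde w_0=w_N$, which proves part 2. ∎
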